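\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\cA}{\mathcal A}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\hb}{\widehat\beta}
\newcommand{\hH}{\widehat H}
\newcommand{\hth}{\widehat\theta}

\title{\textbf{An Elementary Proof of the Bahadur Representation for Debiased Smoothed Support Vector Machines, Offline and Online}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhou, Xia and Zhang (2026) gave a Bahadur representation for the debiased, convolution-smoothed support vector machine in high dimensions, both for a fixed sample and for a stream of batches. We prove both results by one short argument that needs no empirical process theory. A union bound at the true parameter and one Taylor expansion control the Hessian. That single estimate yields the Lasso error, the inverse-Hessian error and the Bahadur remainder. Our hypotheses are weaker than the original ones, and they depend on the number of batches polynomially instead of exponentially. We also show that the leading term need not be centered at the original bandwidth, and that undersmoothing gives valid confidence intervals.
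\end{abstract}

\section{Introduction}

Sparse linear support vector machines (SVMs) are widely used when the features outnumber the observations. Convolving the hinge loss with a kernel makes them easier to compute \citep{wang23}. It also supplies a Hessian with which the shrinkage of the Lasso can be undone. The main theorem of \citet{zxz} says that the resulting debiased estimator is, up to a negligible remainder, an asymptotically normal sum of independent terms. This is their Theorem 3.6 for streaming data, and their Theorem 3.3 is the case of one batch.

Their route has three stages, each with an offline and an online version: a Lasso error bound, a bound for the estimated inverse Hessian, and the representation itself. It relies on a technique that replaces a nonsmooth empirical process by a Lipschitz one. This paper makes three contributions.

First, we give a single proof for both settings. The randomness in the remainder is handled by Rosenthal's inequality, applied to $O(p^4)$ fixed sums per batch. The rest is deterministic. The simplification comes from measuring the Hessian error on a set of directions that contains the approximately sparse unit vectors and the debiasing direction. An entrywise bound would lose factors of the sparsity that the hypotheses on early batches cannot absorb. In our norm, the Taylor expansion needed for debiasing also gives the curvature needed for the Lasso, so no separate proof of restricted strong convexity is required.

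Second, this curvature is asymptotically exact, so the errors of successive batches add up instead of multiplying. The exponential factors in the original conditions become polynomials.

Third, we clarify the centering. The theorems of \citet{zxz} assert that the leading term is asymptotically normal, which we prove. The text after them adds that its mean is zero. This is false in general: at their bandwidth the mean can diverge, and the coverage of the Wald interval can tend to zero. Our proof also covers smaller bandwidths, at which the interval is valid.

\subsection{Related literature}

The debiased Lasso is due to \citet{zz}, \citet{vdg} and \citet{jm}. The inverse Hessian is estimated here by the CLIME method of \citet{clime}. \citet{koo} obtained a Bahadur representation for the SVM in fixed dimension, and \citet{yan} studied debiasing for smoothed quantile regression.

The online update is of the type used by \citet{luo} and \citet{xie}, whose bounds grow exponentially with the batch index. \citet{gao}, \citet{ham} and \citet{weng} remove this growth by adding a gradient term to the objective, which changes the estimator. The last of these, on quantile regression, is the closest to our setting. It writes the two online corrections as one score, centers the limit at the smoothing bias, and removes that bias by undersmoothing. We do the same, but keep the estimator of \citet{zxz} unchanged.

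Several other ingredients are borrowed. Conditioning on all covariates but one follows \citet{wang19} and \citet{zxz}. A second-order expansion of the kernel weights is already reflected in the CLIME tolerances of \citet{zxz} and \citet{weng}. Localization by convexity \citep{neg}, the intersection of an $l_1$ and an $l_2$ ball \citep{pv}, and the cone argument for Dantzig-type programs \citep{brt} are standard. The version of \citet{zxz} available to us does not print its proofs, so our comparison is with the route described there. We know of no other proof of their theorem.

\subsection{Organization of the paper}

Section \ref{sec:method} recalls the estimators, and Section \ref{sec:theory} states the results. Section \ref{sec:example} gives the example on centering, and Section \ref{sec:disc} concludes. Appendix \ref{app:main} contains the whole proof of the main theorem. Appendix \ref{app:cor} derives the corollaries.

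\subsection{Notations}

Coordinates are numbered $0,\dots,p$, with basis vectors $e_0,\dots,e_p$, and $v_{-k}$ is $v$ without coordinate $k$. We put $L=\log p$ and $\|\xi\|_{L^q}=(E|\xi|^q)^{1/q}$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on the constants in the assumptions and tuning rules, and never on the batch index. Limits are taken along a sequence of problems with $p\to\infty$. This is the regime of \citet{zxz}, whose bounds hold with probability $1-4/p$. Inequalities are asserted sufficiently far along the sequence.

\section{Methodology}\label{sec:method}

\subsection{Smoothed SVM for offline data}

The observations are independent copies of $(Y,X)\in\{-1,1\}\times\mathbb R^p$. Put $\tilde X=(1,X^\top)^\top$ and $V=Y\tilde X$. The target $\beta^*$ minimizes $E\,l(V^\top\beta)$, where $l(u)=(1-u)_+$, and has $s$ nonzero entries. Write $U=1-V^\top\beta^*$.

Let $K$ be a kernel with distribution function $\cK$, and let $K_h=h^{-1}K(\cdot/h)$. The smoothed loss $l_h=l*K_h$ satisfies
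\[
l_h'(u)=-\cK\{(1-u)/h\},\qquad l_h''(u)=K_h(1-u).
\]
Given $n$ observations, set $F(\beta)=\sum_i l_h(V_i^\top\beta)$. Let $\hb$ minimize $F(\beta)+n\lambda\|\beta_{-0}\|_1$, and put $\hH=\nabla^2F(\hb)/n$. For a coordinate $j$, define
\begin{equation}\label{eq:clime}
\hth\in\arg\min\{\|v\|_1:\|\hH v-e_j\|_\infty\le\delta\}.
\end{equation}
The debiased estimator is $\hb^{\rm de}_j=\hb_j-\hth^\top\nabla F(\hb)/n$.

\subsection{Smoothed SVM for streaming data}

Batch $t$ consists of $V_{t1},\dots,V_{tn_t}$, where $n_t\ge1$. Put $N_t=n_1+\dots+n_t$ and $F_t(\beta)=\sum_i l_{h_t}(V_{ti}^\top\beta)$. Starting from $A_0=0$ and $\hb_0=0$, let $\hb_t$ be any minimizer of
\begin{equation}\label{eq:obj}
Q_t(\beta)=\tfrac12(\beta-\hb_{t-1})^\top A_{t-1}(\beta-\hb_{t-1})+F_t(\beta)+N_t\lambda_t\|\beta_{-0}\|_1,
\end{equation}
and put $J_t=\nabla^2F_t(\hb_t)$ and $A_t=A_{t-1}+J_t$. After batch $b$, compute $\hth$ from \eqref{eq:clime} with $\hH=A_b/N_b$ and $\delta=\delta_b$. The online estimator of \citet{zxz} is
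\begin{equation}\label{eq:de}
\hb^{\rm de}_{b,j}=\hb_{b,j}-\hth^\top G_b/N_b,\qquad
G_b=\sum_{t\le b}\{\nabla F_t(\hb_t)+J_t(\hb_b-\hb_t)\}.
\end{equation}
Their variance estimator is
\[
\widehat\sigma_j^2=N_b^{-1}\sum_{t\le b}\sum_{i\le n_t}\cK\{(1-V_{ti}^\top\hb_t)/h_t\}^2(\hth^\top V_{ti})^2 .
\]
Taking $b=1$ recovers the offline procedure.

\section{Theoretical properties}\label{sec:theory}

\subsection{Properties of the offline estimator}

Define $H=E\{K_h(U)VV^\top\}$, $\Theta^*=H^{-1}$, $\theta=\Theta^*e_j$ and $\sigma_j^2=E\{\cK(U/h)^2(\theta^\top V)^2\}$. In the online setting these are evaluated at $h=h_b$.

\begin{assumption}\label{a1}
$K$ is a symmetric probability density with a finite second moment, and $K$, $K'$, $K''$ are bounded.
\end{assumption}
\begin{assumption}\label{a2}
The conditional density $f$ of $X_1$ given $(Y,\tilde X_{-1})$ is differentiable, and $(1+x^2)\{f(x)+|f'(x)|\}\le C$ for all $x$.
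\end{assumption}
\begin{assumption}\label{a3}
$\|u^\top\tilde X\|_{L^q}\le C\sqrt q\,\|u\|_2$ for all $u$ and all $q\ge1$.
\end{assumption}
\begin{assumption}\label{a4}
$|\beta_1^*|\ge c>0$ and $\|\beta^*\|_2\le C$.
\end{assumption}
\begin{assumption}\label{a5}
The eigenvalues of $D=E\{\delta_0(U)VV^\top\}$ lie in a fixed interval $[a_1,a_2]\subset(0,\infty)$, where $\delta_0$ is the Dirac delta.
\end{assumption}
\begin{assumption}\label{a6}
Each column of $\Theta^*$ has at most $R$ nonzero entries.
\end{assumption}

Each of these follows from the assumption with the same number in \citet{zxz}. Assumption \ref{a3} is the moment form of their sub-Gaussian condition. Assumption \ref{a6} is the case $q=0$ of their condition (ii), so $R$ is their $R_{2,h,p}$. We do not need their bound $R_{1,h,p}$ on the $l_1$ norms of the columns of $\Theta^*$.

As usual for the Lasso, the rule $\lambda\asymp\sqrt{L/n}$ is understood with a sufficiently large leading constant, and likewise for $\lambda_t$. The value $C_0+1$ suffices, with $C_0$ as in Lemma \ref{lem:sample}.

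\begin{theorem}\label{thm:off}
Let Assumptions \ref{a1}--\ref{a6} hold, with $\lambda\asymp\sqrt{L/n}$ and $h\lesssim(sL/n)^{1/4}$. Put $\eta=sL/(nh^3)$, and suppose that $sL^2\eta\to0$, $\sqrt s\,\eta=o(\delta)$ and $R\delta\sqrt L\to0$. Then, for each $j$,
\[
\sqrt n(\hb_j^{\rm de}-\beta_j^*)=Z_j+W_j,\qquad Z_j=n^{-1/2}\sum_{i\le n}\cK(U_i/h)\,\theta^\top V_i,
\]
where $W_j=o_p(1)$, $\sigma_j\asymp1$ and $(Z_j-EZ_j)/\sigma_j\xrightarrow{d}N(0,1)$.
\end{theorem}

The original statement has $\delta\asymp sL^2\eta$ and assumes $R_{1,h,p}Rs^2L^{5/2}\eta\to0$, which is more restrictive. Corollary \ref{cor:orig} makes the comparison precise.

\subsection{Properties of the online estimator}

For some $0<\omega\le sL$, which may vary along the sequence, take
\begin{equation}\label{eq:tune}
\lambda_t\asymp\sqrt{L/N_t},\qquad h_t\asymp(\omega/N_t)^{1/4}\qquad(t\le b).
\end{equation}
The bandwidth of \citet{zxz} corresponds to $\omega=sL$. Put $\eta_t=sL/(N_th_t^3)$.

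\begin{theorem}\label{thm:on}
Let Assumptions \ref{a1}--\ref{a6} and \eqref{eq:tune} hold, and suppose that
\begin{equation}\label{eq:scale}
\max_{t\le b}t^{17}sL^2\eta_t\to0,\qquad b^9\sqrt s\,\eta_b=o(\delta_b),\qquad bR\delta_b\sqrt L\to0 .
\end{equation}
Then, for each $j$,
\[
\sqrt{N_b}(\hb^{\rm de}_{b,j}-\beta^*_j)=Z_j+W_j,\qquad
Z_j=N_b^{-1/2}\sum_{t\le b}\sum_{i\le n_t}\cK(U_{ti}/h_t)\,\theta^\top V_{ti},
\]
where, with probability $1-O(1/p)$,
\begin{equation}\label{eq:W}
|W_j|\lesssim\sqrt L\,(bR\delta_b+b^{13}s\eta_b)=o(1).
\end{equation}
Moreover, $\sigma_j\asymp1$, $(Z_j-EZ_j)/\sigma_j\xrightarrow{d}N(0,1)$ and $|EZ_j|\lesssim\sqrt\omega$.
\end{theorem}

Theorem \ref{thm:off} is the case $b=1$. In general $b$ may diverge, and batches after the first may be arbitrarily small.

We next state the original theorem under its own hypotheses. They involve $\ell_t=1+\log(N_t/n_1)$ and recursively defined constants, denoted there by $C_{t,1}$ and here by $\Gamma_t$. We use only the fact that $\Gamma_t\gtrsim4^t$.

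\begin{corollary}[Theorems 3.3 and 3.6 of Zhou, Xia and Zhang]\label{cor:orig}
Let the six assumptions of \citet{zxz} hold, and take $\omega=sL$ in \eqref{eq:tune}. With $N=N_b$ and $h=h_b$, let
\[
\delta_b=\sqrt{\frac L{Nh}}+\frac L{Nh}+\frac{\Gamma_bsL}{h\sqrt N}+\frac{\Gamma_bsbL^2}{h^2N\sqrt{n_1}}
+\frac{\Gamma_b^2s^2L^3\ell_b}{Nh^3}+\frac{\Gamma_bsL^{3/2}\sqrt{b\ell_b}}{Nh^{3/2}} .
\]
Suppose that
\[
\max_{t<b}\frac{\Gamma_t^2s^2L^3\ell_t}{N_th_t^3}\to0,\qquad
\frac{R_{1,h,p}R_{2,h,p}\Gamma_b^3s^3L^{7/2}\ell_b}{Nh^3}\to0,
\]
the first condition being void in the offline case $b=1$. Then all conclusions of Theorem \ref{thm:on} hold. In particular, $Z_j$ is asymptotically normal and $W_j=o_p(1)$.
\end{corollary}

For confidence intervals one also needs a consistent variance estimator and a vanishing mean.

\begin{corollary}\label{cor:ci}
Under the conditions of Theorem \ref{thm:on}, $\widehat\sigma_j/\sigma_j\to1$ in probability. If also $\omega\to0$, then $\sqrt{N_b}(\hb^{\rm de}_{b,j}-\beta_j^*)/\widehat\sigma_j\xrightarrow{d}N(0,1)$.
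\end{corollary}

\section{A Gaussian example}\label{sec:example}

This section shows that the centering by $EZ_j$ cannot be dropped at the original bandwidth. Take $b=1$, $p=n$, the Gaussian kernel, and the bandwidth $h=(5L/n)^{1/4}$ recommended by \citet{zxz}. Let the two classes be equally likely. Given $Y$, let $X$ be normal with identity covariance and mean $(Y\mu,0,\dots,0)^\top$, where $\mu=\sqrt{2/\pi}$.

Then $V=(Y,\mu+\xi_1,\xi_2,\dots,\xi_p)^\top$, where the $\xi_k$ are standard normal and independent of each other and of $Y$. Since $E\{I(\xi_1<0)V\}=0$, we have
\[
\beta^*=e_1/\mu,\qquad U=-\xi_1/\mu,\qquad D=\pi^{-1}{\rm diag}(1,\mu^2,1,\dots,1).
\]
The matrices $H$ and $E\tilde X\tilde X^\top$ are also diagonal, $s=R=1$, and $R_{1,h,p}$ can be taken bounded. Thus all hypotheses of Corollary \ref{cor:orig} hold. Gaussian integration by parts and $\Theta^*_{11}\to\pi/\mu^2$ give
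\[
EZ_1=\sqrt n\,\Theta^*_{11}E\Big\{\Phi\Big(\frac{-\xi_1}{\mu h}\Big)(\mu+\xi_1)\Big\}
=\frac{\sqrt n\,\Theta_{11}^*}{\sqrt{2\pi}}\Big(1-\frac1{\sqrt{1+\mu^2h^2}}\Big)\sim\sqrt{\frac{5\pi L}{8}} ,
\]
where $\Phi$ is the standard normal distribution function. By Corollaries \ref{cor:orig} and \ref{cor:ci}, $\sqrt n(\hb^{\rm de}_1-\beta_1^*)/\widehat\sigma_1\to\infty$ in probability. The interval $\hb_1^{\rm de}\pm1.96\,\widehat\sigma_1/\sqrt n$ therefore covers $\beta_1^*$ with probability tending to zero.

\section{Discussion}\label{sec:disc}

The proof is short because the smoothed loss is nearly quadratic on the scale of the estimation error. For a fixed number of batches, that error has order $r=\sqrt{sL/N_b}$. The Taylor remainder of the Hessian has order $r^2/h_b^3$, which the original hypotheses already force to zero.

We have not optimized the powers of $t$ and $b$ in \eqref{eq:scale}. As in the original theorems, the tuning parameters are deterministic, and their selection by cross-validation is not analyzed.

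\appendix
\section{Proof of Theorems \ref{thm:off} and \ref{thm:on}}\label{app:main}

It suffices to prove Theorem \ref{thm:on}. Apart from Lyapunov's central limit theorem, we quote only Rosenthal's inequality, in the form that follows from \citet[Theorem 4.1]{pinelis}. For independent centered variables $\xi_i$, all $q\ge2$ and an absolute constant $C$,
\begin{equation}\label{eq:ros}
\Big\|\sum_i\xi_i\Big\|_{L^q}\le C\sqrt q\Big(\sum_iE\xi_i^2\Big)^{1/2}+Cq\Big(\sum_iE|\xi_i|^q\Big)^{1/q}.
\end{equation}

Put $r_t=\sqrt{sL/N_t}$, so that $\eta_t=r_t^2/h_t^3$. Since $h_t^2\lesssim r_t$,
\begin{equation}\label{eq:chain}
h_t\lesssim\sqrt{r_t}\lesssim r_t/h_t\lesssim\eta_t .
\end{equation}
Together with \eqref{eq:scale}, this gives $\max_th_t\to0$ and $L^9\lesssim N_t$. By \eqref{eq:tune}, $N_t\eta_t$ and $N_t\eta_tr_t$ vary with $t$ like $N_t^{3/4}$ and $N_t^{1/4}$. Both are therefore increasing up to a constant factor.

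\subsection{Population moments}

\begin{lemma}\label{lem:pop}
Let $P_m=\prod_{k\le m}u_k^\top V$, where $m\in\{1,2,3\}$ and $\|u_k\|_2\le1$. There is a differentiable, integrable function $\rho_m$ such that $E\{\phi(U)P_m\}=\int\phi\rho_m$ for all bounded measurable $\phi$. The sum $|\rho_m(z)|+|\rho_m'(z)|$ is $O(1)$ for $m\le2$ and $O(1+|z|)$ for $m=3$. Moreover, for $h\le1$,
\begin{gather*}
E\{\cK(U/h)P_1\}=O(h^2),\\
h^{-1}E\{K(U/h)P_2\}=u_1^\top Du_2+O(h),\qquad h^{-2}E\{K'(U/h)P_3\}=O(1).
\end{gather*}
\end{lemma}

\begin{proof}
Condition on $V_{-1}$, or equivalently on $(Y,\tilde X_{-1})$. Then $V_1$ has density $g(x)=f(Yx)$. Also $P_m$ is a polynomial in $x=V_1$ of degree at most $m$, with coefficients $O(\xi^m)$, where
\[
\xi=1+|V_{-1}^\top\beta^*_{-1}|+\sum_{k\le m}|V_{-1}^\top(u_k)_{-1}|,\qquad E\xi^4\lesssim1 .
\]
Assumption \ref{a2} gives $|P_mg|+|(P_mg)'|\lesssim\xi^m(1+|x|)^{m-2}$. We have $U=z$ exactly when $x=x(z):=(1-z-V_{-1}^\top\beta^*_{-1})/\beta_1^*$, so we may take
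\[
\rho_m(z)=|\beta_1^*|^{-1}E\{(P_mg)(x(z))\}.
\]
Since $1+|x(z)|\lesssim\xi(1+|z|)$, dominated convergence gives differentiability and the stated bounds. The definition of $D$ means that $u_1^\top Du_2=\rho_2(0)$.

Because $U$ has a density, the first-order condition for $\beta^*$ is $E\{I(U>0)V\}=0$. The function $\psi(z)=\cK(z)-I(z>0)$ is odd away from $0$, and $\int(1+|z|)|\psi(z)|\,dz<\infty$ by Assumption \ref{a1}. The three quantities in the lemma are therefore
\[
\int\psi(z/h)\{\rho_1(z)-\rho_1(0)\}\,dz,\qquad\int K_h\rho_2,\qquad\int(K_h)'\rho_3=-\int K_h\rho_3' .
\]
The integration by parts is valid because $K_h\rho_3$ and its derivative are integrable. The bounds on $\rho_m'$ now give the result.
\end{proof}

In particular, $\|H-D\|_{\rm op}\lesssim h_b$, and so $\|\theta\|_2\asymp1$.

\subsection{The score and the Hessian}

Let $\cA=\{e_0,\dots,e_p,\theta/\|\theta\|_2\}$, and define
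\[
\cB=\{v\in\sqrt s\,{\rm conv}(\pm\cA):\|v\|_2\le1\},\qquad\|S\|_\cB=\sup_{u,v\in\cB}|u^\top Sv| .
\]
The set $\cB$ is convex and symmetric. It contains $\cA$ and every $v$ with $\|v\|_2\le1$ and $\|v\|_1\le\sqrt s$.

\begin{lemma}\label{lem:sample}
There is a constant $C_0$ such that, with probability $1-O(1/p)$, the following hold for all $t\le b$ and every fixed $c_0>0$:
\begin{align}
|v^\top\nabla F_t(\beta^*)|&\le C_0\sqrt{N_tL}\,\|v\|_1+C_0tN_tr_t\|v\|_2&&(v\in\mathbb R^{p+1}),\label{eq:score}\\
\|\nabla^2F_t(\beta^*+v)-n_tD\|_\cB&\lesssim t^8\sqrt s\,\eta_tN_t&&(v\in c_0t^4r_t\cB).\label{eq:hess}
\end{align}
The constant in \eqref{eq:hess} may depend on $c_0$.
\end{lemma}

\begin{proof}
With the bounded functions $(\phi_1,\phi_2,\phi_3,\phi_4)=(\cK,K,K',1)$, define for batch $t$ the multilinear forms
\[
T_m(u_1,\dots,u_m)=\sum_{i\le n_t}\phi_m(U_{ti}/h_t)\prod_{k\le m}u_k^\top V_{ti},\qquad m=1,2,3,4 .
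\]
Let $q=\log(p\vee t)$, so that $q\ge5$ and $q^9\lesssim N_t$. For arguments in $\cA$, each summand has $L^2$ norm $O(1)$ and $L^q$ norm $O(q^2)$, by H\"older's inequality. Hence \eqref{eq:ros} gives
\[
\|T_m-ET_m\|_{L^q}\lesssim\sqrt{qN_t}+q^3N_t^{1/q}\lesssim\sqrt{qN_t}.
\]
By Markov's inequality, $|T_m-ET_m|$ exceeds $e^6$ times its $L^q$ norm with probability at most $(p\vee t)^{-6}$. There are at most $4(p+2)^4$ such sums for each $t$, and $\sum_t(p\vee t)^{-6}\lesssim p^{-5}$. Thus, with probability $1-O(1/p)$,
\begin{equation}\label{eq:event}
|T_m-ET_m|\lesssim\sqrt{N_t\log(p\vee t)}\quad\text{on }\cA^m,\text{ for all }m\le4\text{ and }t\le b.
\end{equation}
We work on this event.

We have $v^\top\nabla F_t(\beta^*)=-T_1(v)$, and $|ET_1(v)|\lesssim N_tr_t\|v\|_2$ by Lemma \ref{lem:pop}. If $t\le p$, then \eqref{eq:event} bounds the centered part by a multiple of $\sqrt{N_tL}\|v\|_1$. If $t>p$, then $\|v\|_1\le\sqrt t\|v\|_2$, and the centered part is $O(t\sqrt{N_t}\|v\|_2)$. This proves \eqref{eq:score}.

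For \eqref{eq:hess}, drop the subscript $t$ from $N,h,r,\eta$. By multilinearity, \eqref{eq:event} implies
\[
|T_m-ET_m|\lesssim ts^{m/2}\sqrt{NL}=ts^{(m-1)/2}Nr\quad\text{on }\cB^m .
\]
Since $ts^{3/2}r\lesssim ts^{3/2}\eta^2\le1$, the case $m=4$ gives
\begin{equation}\label{eq:four}
\sup_{u\in\cB}\sum_{i\le n_t}(u^\top V_{ti})^4\lesssim N_t .
\end{equation}
Let $u_1,u_2,w\in\cB$ and $a=c_0t^4r$. Taylor's formula for $K$ gives
\[
u_1^\top\nabla^2F_t(\beta^*+aw)u_2=h^{-1}T_2(u_1,u_2)-ah^{-2}T_3(u_1,u_2,w)+O(a^2h^{-3}N),
\]
where the remainder is bounded using $\sup|K''|<\infty$, H\"older's inequality and \eqref{eq:four}. Inserting the means from Lemma \ref{lem:pop}, we obtain
\[
N^{-1}\|\nabla^2F_t(\beta^*+aw)-n_tD\|_\cB\lesssim\Big(h+\frac{t\sqrt s\,r}h\Big)+a\Big(1+\frac{tsr}{h^2}\Big)+\frac{a^2}{h^3}.
\]
By \eqref{eq:chain}, the three terms are $O(t\sqrt s\,\eta)$, $O(t^5s\eta^2)$ and $O(t^8\eta)$. Since $s\eta\le1$, this proves \eqref{eq:hess}.
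\end{proof}

\subsection{The Lasso estimates}

Write $\Delta_t=\hb_t-\beta^*$ and $\|v\|_D^2=v^\top Dv$.

\begin{lemma}\label{lem:lasso}
There is a constant $M$ such that, on the event of Lemma \ref{lem:sample}, each $Q_t$ with $t\le b$ has a minimizer, and every choice of minimizers satisfies
\begin{gather}
\Delta_t\in\cN_t:=\{v:\|v\|_D\le Mt^2r_t,\ \|v\|_1\le M^2t^4\sqrt s\,r_t\},\label{eq:rate}\\
\|A_t-N_tD\|_\cB\lesssim t^9\sqrt s\,\eta_tN_t.\label{eq:cum}
\end{gather}
\end{lemma}

\begin{proof}
We have $\cN_t\subset c_0t^4r_t\cB$, with $c_0$ depending only on $M$ and $a_1$. So \eqref{eq:rate} for the indices $1,\dots,t$ implies \eqref{eq:cum}, by summing \eqref{eq:hess}. We prove \eqref{eq:rate} by induction. Terms with index $t-1$ are absent when $t=1$.

Let $v$ lie on the boundary of $\cN_t$. Every subgradient of $Q_t$ at $\beta^*+v$ has the form
\[
g=A_{t-1}(v-\Delta_{t-1})+\Big\{\int_0^1\nabla^2F_t(\beta^*+\tau v)\,d\tau\Big\}v+\nabla F_t(\beta^*)+N_t\lambda_tz,
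\]
where $z$ is a subgradient of $\beta\mapsto\|\beta_{-0}\|_1$. It suffices to show that $v^\top g>0$. Indeed, the convex function $Q_t$ then increases strictly along every ray from $\beta^*$ once the ray leaves the compact set $\beta^*+\cN_t$.

In $v^\top g$, replace $A_{t-1}$ by $N_{t-1}D$ and the integral by $n_tD$. Note that $r_t\le r_{t-1}$ and $N_{t-1}r_{t-1}r_t\le N_tr_t^2=sL$. By \eqref{eq:hess} and the induction hypothesis, the replacement costs at most a multiple of
\[
sL\max_{k\le b}k^{17}\sqrt s\,\eta_k=o(sL),
\]
uniformly in $t$. For the penalty, the sparsity of $\beta^*$ gives
\[
v^\top z\ge\|(\beta^*+v)_{-0}\|_1-\|\beta^*_{-0}\|_1\ge\|v\|_1-2\sqrt{s+1}\,\|v\|_2 .
\]
Put $x=\|v\|_D/r_t$ and $y=\|v\|_1/(\sqrt s\,r_t)$. Then $N_t\|v\|_D^2=sLx^2$. By Cauchy--Schwarz, $N_{t-1}v^\top D\Delta_{t-1}\le sLM(t-1)^2x$. Using \eqref{eq:score} and $\lambda_t\ge(C_0+1)\sqrt{L/N_t}$, we find
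\[
\frac{v^\top g}{sL}\ge x^2-M(t-1)^2x-C_1tx+y-o(1),
\]
where $C_1$ does not depend on $M$. Choose $M=C_1+1$. The right side is then at least $x(x+1-Mt^2)+y-o(1)$.

On the boundary of $\cN_t$, either $x=Mt^2$ or $y=M^2t^4$. The lower bound is at least $Mt^2-o(1)$ in the first case and at least $\frac34M^2t^4-o(1)$ in the second. Both are positive.
\end{proof}

\subsection{The remainder}

We remain on the event of Lemma \ref{lem:sample}. By \eqref{eq:cum} and $\|H-D\|_{\rm op}\lesssim h_b$,
\begin{equation}\label{eq:final}
\|\hH-D\|_\cB+\|\hH-H\|_\cB\lesssim b^9\sqrt s\,\eta_b=o(\delta_b).
\end{equation}
Since $\cA\subset\cB$, we have $\|\hH\theta-e_j\|_\infty=\|(\hH-H)\theta\|_\infty\le\delta_b$. Thus $\theta$ is feasible in \eqref{eq:clime}, and $\|\hth\|_1\le\|\theta\|_1$. Consequently $d=\hth-\theta$ has at least half of its $l_1$ norm on the support of $\theta$, which gives $\|d\|_1\le2\sqrt R\|d\|_2$. Also $\|\hH d\|_\infty\le2\delta_b$, and the entries of $\hH-D$ are at most $\delta_b$ in absolute value. Hence
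\[
\frac{a_1}{4R}\|d\|_1^2\le d^\top Dd\le2\delta_b\|d\|_1+\delta_b\|d\|_1^2 .
\]
Since $R\delta_b\to0$, it follows that $\|d\|_1\lesssim R\delta_b$.

Next, with $G_0=0$, the increment $G_t-G_{t-1}=A_{t-1}(\hb_t-\hb_{t-1})+\nabla F_t(\hb_t)$ is the gradient of the smooth part of \eqref{eq:obj} at $\hb_t$. By optimality, its $l_\infty$ norm is at most $N_t\lambda_t$. Therefore $\|G_b\|_\infty\lesssim b\sqrt{N_bL}$.

Put $\bar J_t=\int_0^1\nabla^2F_t(\beta^*+\tau\Delta_t)\,d\tau$, so that $\nabla F_t(\hb_t)=\nabla F_t(\beta^*)+\bar J_t\Delta_t$. Substitute this in \eqref{eq:de}, and use $e_j=H\theta$ and $\sqrt{N_b}Z_j=-\theta^\top\sum_t\nabla F_t(\beta^*)$. This gives the identity
\[
\sqrt{N_b}\,W_j=-d^\top G_b+N_b\theta^\top(H-\hH)\Delta_b+\sum_{t\le b}\theta^\top(J_t-\bar J_t)\Delta_t .
\]
The first term is $O(bR\delta_b\sqrt{N_bL})$. Since $\Delta_t\in c_0t^4r_t\cB$, the estimates \eqref{eq:final} and \eqref{eq:hess} bound the other two by a multiple of
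\[
b^{13}\sqrt s\,N_b\eta_br_b+\sum_{t\le b}t^{12}\sqrt s\,N_t\eta_tr_t\lesssim b^{13}s\eta_b\sqrt{N_bL}.
\]
This proves \eqref{eq:W}.

\subsection{The leading term}

Let $\zeta_t=\cK(U/h_t)\theta^\top V$. Apply Lemma \ref{lem:pop} with $u_1=u_2=\theta/\|\theta\|_2$. The function $\rho_2$ is nonnegative, has derivative $O(1)$ and integral $O(1)$, and satisfies $\rho_2(0)\ge a_1$. Hence
\[
\nu^2:=E\{I(U>0)(\theta^\top V)^2\}=\|\theta\|_2^2\int_0^\infty\rho_2\asymp1 .
\]
Since $|\cK(z)^2-I(z>0)|\le2|\psi(z)|$ and $\rho_2$ is bounded, $E\zeta_t^2=\nu^2+O(h_t)$. Also $E\zeta_t=O(h_t^2)$ and $E\zeta_t^4\lesssim1$. Thus ${\rm Var}(Z_j)$ and $\sigma_j^2$ both equal $\nu^2+o(1)$, and Lyapunov's theorem gives $(Z_j-EZ_j)/\sigma_j\xrightarrow{d}N(0,1)$. Finally, $n_t/\sqrt{N_t}\le2(\sqrt{N_t}-\sqrt{N_{t-1}})$ yields
\[
|EZ_j|\lesssim N_b^{-1/2}\sum_{t\le b}n_t\sqrt{\omega/N_t}\le2\sqrt\omega .
\]
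This completes the proof of Theorem \ref{thm:on}.\qed

\section{Proofs of the corollaries}\label{app:cor}

\begin{proof}[Proof of Corollary \ref{cor:orig}]
We check \eqref{eq:scale}. The recursion in Theorem 3.4 of \citet{zxz} has $C_{1,2}\gtrsim1$, $C_{t,1}\ge4C_{t,2}$ and $C_{t,2}\ge2a_2^2C_{t-1,2}/(\kappa_la_1^2)$, where $\kappa_l=\min_{|z|\le1}K(z)\le1/2$. Hence $\Gamma_t\gtrsim4^t$, which dominates every fixed power of $t$. In their offline theorem, $\Gamma_1$ is simply a positive constant. Since $U$ has a bounded density, $R_{1,h,p}\ge\Theta^*_{00}\ge1/EK_h(U)\gtrsim1$.

The hypotheses therefore give
\begin{equation}\label{eq:orig}
\max_{t<b}\Gamma_t^2sL^2\eta_t\to0,\qquad R\Gamma_b^3s^2L^{5/2}\ell_b\eta_b\to0,
\end{equation}
and the first condition in \eqref{eq:scale} follows. By \eqref{eq:chain} and $h\le1$, the six terms of $\delta_b$, divided by $\eta_b$, are at most constant multiples of
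\[
1,\qquad1,\qquad\Gamma_b\sqrt{sL},\qquad\Gamma_bbL,\qquad\Gamma_b^2sL^2\ell_b,\qquad\Gamma_b\sqrt{bL\ell_b},
\]
with equality for the fifth. Thus $\delta_b\asymp\Gamma_b^2sL^2\ell_b\eta_b$. The second condition in \eqref{eq:scale} follows from $L\to\infty$, and the third from \eqref{eq:orig}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:ci}]
Let $\zeta_{ti}=\cK(U_{ti}/h_t)\theta^\top V_{ti}$, and define $\widehat\zeta_{ti}$ in the same way from $\hb_t$ and $\hth$. Then
\[
|\widehat\zeta_{ti}-\zeta_{ti}|\lesssim|d^\top V_{ti}|+h_t^{-1}|\Delta_t^\top V_{ti}|\,|\theta^\top V_{ti}|.
\]
On the event of Lemma \ref{lem:sample}, Cauchy--Schwarz with \eqref{eq:four} and \eqref{eq:rate} gives
\[
\frac1{N_b}\sum_{t,i}(\widehat\zeta_{ti}-\zeta_{ti})^2\lesssim b\|d\|_1^2+\frac1{N_b}\sum_{t\le b}\frac{t^8sL}{h_t^2}\lesssim bR^2\delta_b^2+b^9\eta_b^2\to0 .
\]
By Chebyshev's inequality, $N_b^{-1}\sum_{t,i}\zeta_{ti}^2=\nu^2+o_p(1)$. The triangle inequality now gives $\widehat\sigma_j=\sigma_j+o_p(1)$. If $\omega\to0$, then $EZ_j\to0$, and Slutsky's theorem finishes the proof.
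\end{proof}

\end{document}
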